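\documentclass[12pt,a4paper]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Ind}{\mathbf{1}}

\title{A Short Proof of the Fast Convergence of Regress-Later Estimates in Least Squares Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional expectations in finance and insurance are commonly computed by regression on simulated data. The Regress-Later method fits the payoff by basis functions observed at maturity. Beutner, Pelsser and Schweizer proved that its mean-square error inherits the rate at which the basis approximates the payoff, also on non-compact domains. The usual proofs of such results first show that the sample second moment matrix is well conditioned and then estimate the regression error. We prove the theorem, under its original assumptions, with a single variance bound and no auxiliary lemma. Each normal equation says that a suitably chosen error vector is orthogonal to a sample mean, and this bounds one coordinate of that vector. No matrix is inverted and no eigenvalue is estimated. The same inequality gives the convergence rate for Regress-Now.
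\end{abstract}

\section{Introduction}\label{sec:intro}

Least Squares Monte Carlo (LSMC) replaces an unknown conditional expectation by a regression function fitted to $N$ simulated paths. In the Regress-Now version, used by \citet{Carriere} and \citet{LS}, the $K$ regressors are observed at the conditioning date. In the Regress-Later version of \citet{GY} they are observed at maturity, and the conditional expectation of the fitted function is taken afterwards; see \citet{PS} for its role in insurance. The main theorem of \citet[Theorem 3.1]{BPS} states that the mean-square error of Regress-Later is $O_{\PP}(K^{-\gamma})$, where $K^{-\gamma}$ is the approximation rate of the basis. Only moment conditions are imposed, and the familiar term $K/N$ is absent.

The earlier proofs of this and of related results that we know have two stages. The first stage finds an event of high probability on which the sample second moment matrix of the regressors is well conditioned. The second stage bounds the effect of the regression error on that event. \citet{Newey} uses the Frobenius norm for the first stage, and he handles the approximation error by the fact that the sample projection is a contraction. His argument carries over to the present assumptions and is the shortest earlier route known to us. \citet{BPS} take the same first stage and follow it by a second variance calculation. \citet{CDL} and \citet{BCCK} allow larger $K$ for bounded regressors by means of matrix concentration inequalities. \citet[Theorem 2.1]{KBBC} separate the two stages in a deterministic inequality, which leaves one random quantity to be estimated for each.

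Here we show that one stage is enough. Let $D$ be the squared error of the estimated coefficients, and let $\rho^2$ be the rate we are aiming at. The mean of $D$ is hard to control, because a rare, almost singular design can make $D$ huge. We therefore estimate the mean of the bounded ratio $D/(\rho^2+D)$. This ratio is a sum of $K$ squared coordinates of a unit vector. By the $k$th normal equation, that vector is orthogonal to a sample mean whose expectation is the $k$th coordinate vector. Hence the second moment of its $k$th coordinate is at most the variance of the sample mean, and summing over $k$ proves the theorem.

The argument has three borrowed ingredients. The variances that we sum include those in the Frobenius norm calculation of \citet{Newey} and \citet{BPS}. Subtracting population moments from sample moments in the normal equations is a standard perturbation step, used for instance by \citet{KBBC}. Adjoining the response, or the optimal residual, to the regressors is common in the analysis of sketched least squares; see \citet{Sarlos} and, closest to us, \citet[Proposition 3.3]{TW}, who combine it with a lower eigenvalue bound and a Schur complement. Our contribution is the direct bound on the expected ratio, which we have not seen elsewhere and which makes the conditioning stage unnecessary.

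Section \ref{sec:model} fixes the model and the two estimators. Section \ref{sec:rates} begins with the complete proof of the main theorem. It then treats Regress-Now and removes the fourth moment assumption on the approximation error. Section \ref{sec:pw} applies this last result to piecewise linear functions, and Section \ref{sec:conclusion} sums up. The appendix proves two lemmas that are needed only for these additions.

\section{Mathematical Model for LSMC with sieves}\label{sec:model}

We work in the model of \citet{BPS}. Let $Z=\{Z(t),\,0\le t\le T\}$ be a $d$-dimensional process with natural filtration $\{\mathcal F_t\}$. We write $\PP$ for the measure under which paths are simulated and $\EE$ for its expectation. The payoff $X=g_T(A_T(Z))$ is square-integrable, where $A_T$ is a measurable $\RR^{\ell}$-valued functional of the path and $g_T$ is a Borel function. The aim is to approximate $\EE[X\mid\mathcal F_t]$.

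Both estimators regress $X$ on functions of a random vector $U$ that is computed from the path. Let $\|\cdot\|$ be the norm of $L_2(\PP^U)$ and $|\cdot|$ the Euclidean norm. Let $e_1,\dots,e_K$ be orthonormal in $L_2(\PP^U)$. They may be the first $K$ elements of a fixed basis, or they may change with $K$. Put
\[
\alpha_k=\EE[Xe_k(U)],\qquad
\varepsilon=X-\sum_{k=1}^K\alpha_ke_k(U),\qquad
q=\sum_{k=1}^Ke_k(U)^2 .
\]
By these definitions,
\begin{equation}\label{eq:orth}
\EE[e_k(U)\,\varepsilon]=0,\qquad \EE[e_k(U)e_j(U)]=\delta_{kj},\qquad 1\le j,k\le K.
\end{equation}
Given observations $(X_n,U_n)$, $n=1,\dots,N$, the estimator $\hat g^K=\sum_{k=1}^K\hat\alpha_ke_k$ minimizes the sum of squared residuals. If there are several minimizers, any measurable choice is allowed. We use only the normal equations
\begin{equation}\label{eq:normal}
\frac1N\sum_{n=1}^Ne_k(U_n)\big(X_n-\hat g^K(U_n)\big)=0,\qquad k=1,\dots,K.
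\end{equation}
The target of the regression is the function $g$ with $g(U)=\EE[X\mid U]$. Its approximation error $a^K=g-\sum_{k=1}^K\alpha_ke_k$ is orthogonal to $e_1,\dots,e_K$, so Pythagoras' theorem gives
\begin{equation}\label{eq:pyth}
\|g-\hat g^K\|^2=\|a^K\|^2+D,\qquad\text{where } D:=\sum_{k=1}^K(\alpha_k-\hat\alpha_k)^2 .
\end{equation}
The left-hand side is the mean-square error. As in \citet{BPS}, it is an average over a new path with the estimated coefficients held fixed, and it is therefore a random variable.

\subsection{Regress-Now}\label{sec:now}

Suppose that $\EE[X\mid\mathcal F_t]=g_{0,t}(A_t(Z))$ for a functional $A_t$ of the path up to time $t$. Regress-Now takes $U=A_t(Z)$. Then $g=g_{0,t}$ and $\varepsilon=a^K(U)+p$, where the projection error $p=X-g_{0,t}(U)$ satisfies $\EE[p\mid U]=0$.

\subsection{Regress-Later}\label{sec:later}

Regress-Later takes $U=A_T(Z)$. Then $g=g_T$ and $\varepsilon=a^K(U)$. With the estimated coefficients held fixed,
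\[
\|g_T-\hat g^K\|^2=\EE\Big[\big(X-\hat g^K(A_T(Z))\big)^2\Big].
\]
By Jensen's inequality, this also bounds the mean-square error of $\EE[\hat g^K(A_T(Z))\mid\mathcal F_t]$ as an approximation to $\EE[X\mid\mathcal F_t]$.

\section{Convergence Rates from the normal equations}\label{sec:rates}

We begin with Regress-Later, so that $U=A_T(Z)$. The two assumptions and the theorem below are those of \citet{BPS}, with the same numbers.

\begin{assumption}\label{as:approx}
There are $\gamma>0$ and $C<\infty$ such that $\sqrt{\EE[a^K(U)^4]}\le CK^{-\gamma}$ for all $K$.
\end{assumption}

\begin{assumption}\label{as:iid}
The pairs $(X_1,U_1),\dots,(X_N,U_N)$ are independent copies of $(X,U)$.
\end{assumption}

\noindent The admissible number of regressors is described by
\[
h(N,K):=\frac1N\,\EE[q^2]=\frac1N\,\EE\bigg[\Big(\sum_{k=1}^Ke_k(U)^2\Big)^2\bigg].
\]

\begin{theorem}\label{th:later}
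Suppose that Assumptions \ref{as:approx} and \ref{as:iid} hold for $U=A_T(Z)$, and let $\mathcal K:\NN\to\NN$ satisfy
\begin{equation}\label{eq:growth}
h(N,\mathcal K(N))\to0\quad\text{as }N\to\infty .
\end{equation}
Then
\[
\big\|g_T-\hat g^{\mathcal K(N)}\big\|^2=O_{\PP}\big(\mathcal K(N)^{-\gamma}\big).
\]
\end{theorem}

\noindent From now on we abbreviate $K=\mathcal K(N)$ and $h=h(N,K)$, and we take $N$ so large that $h$ is finite.

\begin{proof}[Proof of Theorem \ref{th:later}]
For $\rho>0$ define two vectors with coordinates numbered $0,\dots,K$:
\[
\bm c=(\rho,\ \alpha_1-\hat\alpha_1,\ \dots,\ \alpha_K-\hat\alpha_K),\qquad
\bm\xi=(\varepsilon/\rho,\ e_1(U),\ \dots,\ e_K(U)).
\]
Let $\bm\xi_n$ be the value of $\bm\xi$ at the $n$th observation. Then $X_n-\hat g^K(U_n)=\bm c\cdot\bm\xi_n$, so the $k$th normal equation in \eqref{eq:normal} says that $\bm c$ is orthogonal to the sample mean
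\[
\bm m_k=\frac1N\sum_{n=1}^Ne_k(U_n)\,\bm\xi_n .
\]
By \eqref{eq:orth}, $\EE\bm m_k$ is the $k$th coordinate vector. Hence $c_k=\bm c\cdot(\EE\bm m_k-\bm m_k)$, and the Cauchy--Schwarz inequality gives, for every sample,
\begin{equation}\label{eq:coord}
\frac{c_k^2}{|\bm c|^2}\le|\bm m_k-\EE\bm m_k|^2,\qquad k=1,\dots,K.
\end{equation}
As $\bm m_k$ is a mean of $N$ i.i.d.\ vectors, the right-hand side has expectation at most $\EE[e_k(U)^2|\bm\xi|^2]/N$. Sum over $k$, using $|\bm c|^2=\rho^2+D$ and $|\bm\xi|^2=q+\varepsilon^2/\rho^2$, to obtain
\begin{equation}\label{eq:key}
\EE\left[\frac{D}{\rho^2+D}\right]\le h+\frac{\EE[q\,\varepsilon^2]}{N\rho^2}.
\end{equation}

Now take $\rho^2=K^{-\gamma}$. Since $\varepsilon=a^K(U)$, Assumption \ref{as:approx} and Cauchy--Schwarz give $\EE[q\,\varepsilon^2]\le C\rho^2\sqrt{Nh}$ and $\|a^K\|^2\le C\rho^2$. The ratio in \eqref{eq:key} exceeds $1/2$ when $D>\rho^2$. Therefore, by \eqref{eq:pyth} and Markov's inequality,
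\[
\PP\Big(\|g_T-\hat g^K\|^2>(C+1)K^{-\gamma}\Big)\le\PP(D>\rho^2)\le 2h+2C\sqrt{h/N}\ \longrightarrow\ 0. \qedhere
\]
\end{proof}

It is instructive to compare this with the route of \citet{Newey}. There, a variance bound for the sample second moment matrix is turned into an event of high probability, and on that event into a lower bound for the smallest eigenvalue. The contraction property then reduces the problem to the sample norm of $a^K$, which needs its own probability estimate, and the two events are intersected. The proof above keeps the variance bound, with one extra coordinate, and applies it directly to the coefficient error. The eigenvalue bound, the contraction step, the second probability estimate and the intersection of events all drop out. The dependence between $\bm c$ and $\bm m_k$ does no harm, because $\bm c$ is absent from the right-hand side of \eqref{eq:coord}.

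\begin{remark}
The proof never asks whether the least squares solution is unique, but it settles this as well. Suppose that $\sum_kv_ke_k$ vanishes at all observations for some $\bm v\ne\bm 0$. Then $(0,\bm v)$ is orthogonal to every $\bm m_k$, so \eqref{eq:coord} holds with $(0,\bm v)$ in place of $\bm c$, and $\sum_k|\bm m_k-\EE\bm m_k|^2\ge1$. The probability of this is at most the right-hand side of \eqref{eq:key}, which tends to zero. Thus the matrix formula by which \citet{BPS} define the estimator is valid with probability tending to one, and Theorem \ref{th:later} holds under any convention for singular designs.
\end{remark}

We turn to Regress-Now. Inequalities \eqref{eq:coord} and \eqref{eq:key} were derived from \eqref{eq:orth}, \eqref{eq:normal} and Assumption \ref{as:iid} alone. They therefore hold for either choice of $U$ and for every $\rho>0$, and Theorem 3.2 of \citet{BPS} follows by changing $\rho$.

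\begin{assumption}\label{as:noise}
The projection error satisfies $\EE[p^2\mid A_t(Z)]=\sigma^2$ for a constant $\sigma^2$.
\end{assumption}

\begin{theorem}\label{th:now}
Suppose that Assumptions \ref{as:approx}--\ref{as:noise} and Condition \eqref{eq:growth} hold for $U=A_t(Z)$. Then
\[
\big\|g_{0,t}-\hat g^{\mathcal K(N)}\big\|^2=O_{\PP}\left(\frac{\mathcal K(N)}{N}+\mathcal K(N)^{-\gamma}\right).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:now}]
Conditioning on $U$ and using $\EE q=K$, we find
\[
\EE[q\,\varepsilon^2]=\EE[q\,a^K(U)^2]+\sigma^2K\le CK^{-\gamma}\sqrt{Nh}+\sigma^2K.
\]
For $L\ge1$ take $\rho^2=L(K/N+K^{-\gamma})$ in \eqref{eq:key}. Then
\[
\PP(D>\rho^2)\le2h+2C\sqrt{h/N}+2\sigma^2/L .
\]
Letting $N\to\infty$ and then $L\to\infty$ shows that $D=O_{\PP}(K/N+K^{-\gamma})$. The claim follows from \eqref{eq:pyth} and $\|a^K\|^2\le CK^{-\gamma}$.
\end{proof}

For Regress-Later, a truncation allows us to drop Assumption \ref{as:approx}. The estimator is asymptotically as accurate as the best approximation, for every square-integrable payoff. A bound in expectation with leading constant one is given by \citet[Theorem 2]{CDL} for bounded regressors, a bounded target and a truncated estimator.

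\begin{theorem}\label{th:sharp}
Suppose that Assumption \ref{as:iid} and Condition \eqref{eq:growth} hold for $U=A_T(Z)$. Then, for every $\eta>0$,
\[
\PP\Big(\big\|g_T-\hat g^{\mathcal K(N)}\big\|^2>(1+\eta)\big\|a^{\mathcal K(N)}\big\|^2\Big)\to0\quad\text{as }N\to\infty .
\]
\end{theorem}

In particular, the conclusion of Theorem \ref{th:later} holds as soon as $\|g_T-\sum_{k=1}^K\beta_ke_k\|^2=O(K^{-\gamma})$ for some coefficients $\beta_k$, which may depend on $K$. The truncation is contained in the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:trunc}
Let $\bm S=N^{-1}\sum_{n=1}^N\varepsilon_n\big(e_1(U_n),\dots,e_K(U_n)\big)$, where $\varepsilon_n$ is the value of $\varepsilon$ at the $n$th observation. Under Assumption \ref{as:iid}, $\EE|\bm S|\le3h^{1/4}\sqrt{\EE[\varepsilon^2]}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
By \eqref{eq:pyth}, the event in question is $\{D>\eta\|a^K\|^2\}$. If $\|a^K\|=0$, then letting $\rho\downarrow0$ in \eqref{eq:key} gives $\PP(D>0)\le h$. Otherwise take $\rho=\|a^K\|=\sqrt{\EE[\varepsilon^2]}$. Coordinate $0$ of $\bm m_k-\EE\bm m_k$ equals $S_k/\rho$. Let $\Delta^2$ be the sum, over $k$, of the squares of the other coordinates. As before, $\EE[\Delta^2]\le h$. Summing \eqref{eq:coord} over $k$ and taking square roots gives
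\[
\sqrt{\frac{D}{\rho^2+D}}\le\frac{|\bm S|}{\rho}+\Delta .
\]
By Lemma \ref{lem:trunc} and Markov's inequality, $\PP(D>\eta\rho^2)\le\sqrt{1+1/\eta}\,\big(3h^{1/4}+h^{1/2}\big)$. In both cases the bound tends to zero.
\end{proof}

\section{Piecewise linear functions as sieves}\label{sec:pw}

\citet[Section 4]{BPS} use piecewise linear functions to exhibit a rate faster than $N^{-1}$. For this they estimate the fourth moment of $a^K$, which requires expansions of the coefficients $\alpha_k$. With Theorem \ref{th:sharp} any good approximation of the payoff will do, and their example becomes shorter as well.

\begin{assumption}\label{as:pw}
The variable $U=A_T(Z)$ takes values in a compact interval, on which it has a density $f$ with $0<f_{\min}\le f\le f_{\max}<\infty$. In the interior of this interval $g_T$ is twice continuously differentiable, with $|g_T''|\le B<\infty$.
\end{assumption}

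Divide the interval into $J$ subintervals of probability $1/J$ each. For each subinterval $I$, let $\mu_I$ and $s_I^2$ be the mean and variance of $U$ given $U\in I$. The $K=2J$ functions
\[
\sqrt J\,\Ind_I(u)\qquad\text{and}\qquad\sqrt J\,\Ind_I(u)\,\frac{u-\mu_I}{s_I}
\]
are orthonormal, and they span the functions that are affine on every subinterval.

\begin{lemma}\label{lem:pw}
Under Assumption \ref{as:pw}, $q\le(1+12f_{\max}/f_{\min})\,J$ and $\|a^K\|\le B/(8f_{\min}^2J^2)$.
\end{lemma}

\noindent The proof is in the appendix. The first bound shows that Condition \eqref{eq:growth} holds whenever $J^2/N\to0$. For i.i.d.\ observations, Theorem \ref{th:sharp} and the second bound then give
\[
\|g_T-\hat g^K\|^2=O_{\PP}(J^{-4}).
\]
With $J=\lceil N^b\rceil$ and $0<b<1/2$ this is $O_{\PP}(N^{-4b})$. We thus recover the rate of \citet{BPS}, whose exponent can be taken arbitrarily close to $-2$.

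\section{Conclusion}\label{sec:conclusion}

The convergence theorem for Regress-Later follows from the normal equations and the variance of a sample mean, once the coefficient error is measured by the bounded ratio $D/(\rho^2+D)$. No preliminary result on the conditioning of the regression is needed. Inequality \eqref{eq:key} covers both LSMC estimators and locates the difference between them in the single term $\EE[q\,\varepsilon^2]$. For Regress-Later this term involves only the approximation error. For Regress-Now the projection error adds $\sigma^2K$ to it, which produces the rate $K/N$.

\appendix
\section*{Appendix}
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
The vector $\bm Y=\varepsilon\,(e_1(U),\dots,e_K(U))$ has length $|\varepsilon|\sqrt q$, and it has mean zero by \eqref{eq:orth}. For $\tau>0$ we can therefore write $\bm S=\bm S'+\bm S''$, where $\bm S'$ and $\bm S''$ are the centred sample means of $\bm Y\Ind_{\{q\le\tau\}}$ and $\bm Y\Ind_{\{q>\tau\}}$. Put $s=\sqrt{\EE[\varepsilon^2]}$. By independence,
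\[
\EE|\bm S'|\le\sqrt{\EE\big[|\bm S'|^2\big]}\le\sqrt{\EE\big[\varepsilon^2q\,\Ind_{\{q\le\tau\}}\big]/N}\le s\sqrt{\tau/N}.
\]
By the triangle inequality and Cauchy--Schwarz,
\[
\EE|\bm S''|\le2\,\EE\big[|\varepsilon|\sqrt q\,\Ind_{\{q>\tau\}}\big]\le\frac{2\,\EE[|\varepsilon|\,q]}{\sqrt\tau}\le2s\sqrt{Nh/\tau}.
\]
Choose $\tau=N\sqrt h$, which is positive because $\EE q=K$. The two bounds then add up to $3h^{1/4}s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pw}]
Let $I$ be a subinterval and $w$ its length, so that $f_{\min}w\le1/J\le f_{\max}w$. As in the appendix of \citet{BPS},
\[
s_I^2=J\int_I(u-\mu_I)^2f(u)\,\mathrm du\ge\frac{Jf_{\min}w^3}{12}\ge\frac{f_{\min}}{12f_{\max}}\,w^2 .
\]
On $\{U\in I\}$ we have $q=J\big(1+(U-\mu_I)^2/s_I^2\big)$ and $|U-\mu_I|\le w$, which proves the first bound. For the second, replace $g_T$ on each $I$ by its tangent at the midpoint of $I$. By Taylor's theorem the error is at most $Bw^2/8\le B/(8f_{\min}^2J^2)$ in the interior of $I$. The resulting function lies in the span of the regressors, so its $L_2$ error is at least $\|a^K\|$.
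\end{proof}

\end{document}
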